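# An Elementary Proof of a Generalisation Bound for Kernel-Based Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the multi-category generalisation bound of Hill and Doucet (2007). It needs only the perceptron argument and the inequalities of Hoeffding and Chebyshev. The bound is obtained at full strength: it holds for all margins and weights at once, has the stated coefficient $\frac1{2N}$, and does not depend on the number of classes.

The two intermediate theorems of that work are also treated. The covering number estimate follows immediately. The risk bound for arbitrary function classes is shown to be false as printed, and is proved with one coefficient corrected.

## 1. Introduction

A kernel classifier which separates most of its training data by a wide margin should rarely err on new data. The main theoretical result of Hill and Doucet (2007, eqn. (55)), henceforth HD, makes this precise for $M$ classes. It bounds the risk through the norm of the weights, with no further dependence on $M$.

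The contribution here is an elementary proof of that result. The original derivation passes through symmetrisation, random transpositions, a union bound over margins, entropy numbers of operators and Maurey's theorem. Two observations replace these.

- On $n$ labelled points at most $2n$ classes matter, namely the label and the strongest rival of each point. Once these are renamed, a run of the perceptron gives every classifier a short description which does not involve $M$.
- Sampling $N$ points *with replacement* from a pool of $2N^2$ usually produces no repetition. The ordinary Hoeffding inequality can therefore be applied to the descriptions directly.

Section 2 fixes notation and states the results of HD, and Section 3 reviews earlier proofs. The whole of the new proof is in Section 4. Section 5 is supplementary: it corrects HD's theorem on arbitrary classes, and extends the main bound to unpenalised offsets.

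## 2. Setting up the Problem

The geometry is recalled in Subsection 2.1, the quantities to be bounded in Subsection 2.2, and the claims of HD in Subsection 2.3.

### 2.1 Targets and Margins

Let $\Theta$ be a set of $M\ge2$ classes. Their targets $\mathbf y(\theta)\in\mathbb R^{M-1}$ are unit vectors forming a regular simplex centred at the origin. Hence every permutation $\pi$ of $\Theta$ is realised by an orthogonal matrix $\mathbf Q$, with $\mathbf Q\mathbf y(\theta)=\mathbf y(\pi\theta)$. A function $\mathbf f:\mathcal X\to\mathbb R^{M-1}$ predicts the class with the highest score $\mathbf y^T(\theta)\mathbf f(\mathbf x)$. Its margin at $z=(\mathbf x,\vartheta)$ is

$$m_{\mathbf f}(z)=\min_{\theta\ne\vartheta}\tfrac12[\mathbf y(\vartheta)-\mathbf y(\theta)]^T\mathbf f(\mathbf x),$$

which HD write as $\min_\theta\Delta f_\theta(\mathbf x,\vartheta)$.

Let $\Phi$ map $\mathcal X$ into a Hilbert space $F$, with $\|\Phi(\mathbf x)\|\le\Lambda$. For $\mathbf W=(\mathbf w_1,\dots,\mathbf w_{M-1})\in F^{M-1}$ put $\|\mathbf W\|^2=\sum_l\|\mathbf w_l\|^2$, and let $\mathbf W\Phi$ be the function with components $\langle\mathbf w_l,\Phi(\cdot)\rangle$. Its margin is

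$$m_{\mathbf W}(z)=\min_{\theta\ne\vartheta}\langle\mathbf W,\mathbf a_\theta(z)\rangle,\qquad \mathbf a_\theta(z)=\tfrac12[\mathbf y(\vartheta)-\mathbf y(\theta)]\otimes\Phi(\mathbf x),\qquad\|\mathbf a_\theta(z)\|\le\Lambda.\tag{1}$$

### 2.2 Basic Definitions

The training sample $S$ consists of $N$ independent points with distribution $P$. Logarithms are natural, $0<\delta<1$, and the usual measurability assumptions are made.

**Definition 1 (Risks)** *The risk is $R(\mathbf f)=P(m_{\mathbf f}\le0)$, so ties count as errors. The empirical margin risk $R^\varepsilon_S(\mathbf f)$ is the fraction of $S$ on which $m_{\mathbf f}<\varepsilon$.*

**Definition 2 (Covering Number)** *For a class $\mathcal F$, truncate all margins to $[-\varepsilon,\varepsilon]$. Let $\mathcal N(\varepsilon)$ be the least $L$ with the following property. For any $2N$ labelled points there are $L$ vectors in $\mathbb R^{2N}$ such that the truncated margins of each $\mathbf f\in\mathcal F$ differ from one of these vectors by less than $\varepsilon/2$ in every coordinate.*

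This is HD's $\mathcal N_{\infty,1}(\frac\varepsilon2,\Delta\mathcal F^\varepsilon,2N)$. Their Definition 4 mentions both closed balls and strict inequality. The latter is needed, since otherwise one vector would cover all functions with margins in $\{0,\varepsilon\}$.

### 2.3 The Bounds in Question

The main result of HD is that, with probability at least $1-\delta$, for all $\varepsilon\in(0,1]$ and $\mathbf f=\mathbf W\Phi$,

$$R(\mathbf f)\le R_S^\varepsilon(\mathbf f)+\sqrt{\frac1{2N}\left[r\|\mathbf W\|^2+\log\frac4{\varepsilon\delta}\right]}+\frac1N,\qquad r=\frac{4c^2\Lambda^2\log(1+N)}{\varepsilon^2},\tag{2}$$

where $c$ is an unspecified absolute constant. They reach it in two stages. Their Theorem 1 asserts for an arbitrary class $\mathcal F$, with the same probability and range of $\varepsilon$, that

$$R(\mathbf f)\le R_S^\varepsilon(\mathbf f)+\sqrt{\frac1{2N}\log\frac{4\mathcal N(\varepsilon)}{\varepsilon\delta}}+\frac1N.\tag{3}$$

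Their Theorem 2 asserts that $\log\mathcal N(\varepsilon)\le rB^2$ for the class with $\|\mathbf W\|\le B$.

The classifiers of HD also carry an offset $\mathbf b$, which their derivation omits (see their eqn. (51)). Their Theorem 2 cannot hold with a free offset, as the case $B=0$ shows. Equation (2) can, and this is proved in Subsection 5.2.

## 3. Discussion of Previous Approaches

### 3.1 Covering Numbers

The route taken by HD descends from Bartlett (1998) and Guermeur (2002). Two of its steps are not justified. The summands in HD's eqn. (37) range over $[-1,1]$, so Hoeffding's inequality supplies a quarter of the exponent claimed in their eqn. (38). In addition, Maurey's theorem concerns linear operators, and the map in their eqn. (48) is not linear for $M>2$. A version of (3) with $\frac2N$ in place of $\frac1{2N}$, and with covers of radius $\varepsilon/4$, is given by Guermeur (2007).

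The closest antecedent of the present proof is that of Zhang (2002), who built covers from the perceptron argument of Novikoff (1962). Collins (2004) carried this over to many classes, at the price of a factor logarithmic in $M$. The bounds of Lei, Dogan, Zhou, and Kloft (2019) for this norm also depend logarithmically on $M$.

### 3.2 Random Perturbations

The shortest proofs known to us of comparable two-class bounds add Gaussian noise to the weights, apply a PAC-Bayes theorem, and then remove the noise (Langford & Shawe-Taylor, 2002; McAllester, 2003; Biggs & Guedj, 2022). With $M$ classes, independent unit noise in the scores lowers the margin of $\mathbf W=\mathbf 0$ by order $\sqrt{\log M}$, so the direct extension again involves $M$. (Biggs and Guedj state a multi-class perturbation lemma without $M$, but this example contradicts one of its two directions.)

Indeed, Daniely and Shalev-Shwartz (2014) show that $\log M$ is unavoidable for general class-dependent feature maps. A proof of (2) must therefore use the particular structure of the classes. We know of no earlier complete proof of it.

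### 3.3 Ideas Used Here

The perceptron step below is Zhang's. Symmetry under renaming of classes was used by Daniely, Sabato, Ben-David, and Shalev-Shwartz (2015) to remove $M$ from bounds based on the Natarajan dimension. An auxiliary sample of quadratic size was used by Devroye (1982) to retain Hoeffding's exponent. The comparison of sampling with and without replacement is classical (Freedman, 1977), as is the union bound over short descriptions (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987). What is added is the reduction to $2n$ classes, and an arrangement of these ideas in which only sums of independent variables occur.

## 4. Generalisation Bounds

Subsection 4.1 deduces the main bound from a counting lemma, which is proved in Subsection 4.2.

### 4.1 Presentation of the Main Bound

**Theorem 1** *With probability at least $1-\delta$, for all $\varepsilon>0$ and all $\mathbf f=\mathbf W\Phi$,*

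$$R(\mathbf f)\le R_S^\varepsilon(\mathbf f)+\sqrt{\frac1{2N}\left[\frac{24\Lambda^2\log(1+N)}{\varepsilon^2}\|\mathbf W\|^2+\log\frac3\delta\right]}+\frac1N.\tag{4}$$

*In particular (2) holds with $c=\sqrt6$.*

**Lemma 1 (Short Descriptions)** *Let $\Lambda=1$. For any labelled points $z_1,\dots,z_n$ and integer $k\ge0$ there is a set $C_k\subset\mathbb R^n$ of at most $(4n^2)^k$ vectors such that, whenever $\|\mathbf W\|^2<k+1$, some $\boldsymbol\mu\in C_k$ satisfies $|m_{\mathbf W}(z_i)-\mu_i|<1$ for all $i$.*

**Proof of Theorem 1**

Rescale $\Phi$ so that $\Lambda=1$. Multiplying $\mathbf W$ and $\varepsilon$ by the same positive number leaves (4) unchanged, so only $\varepsilon=2$ need be considered. Put

$$n=2N^2,\qquad t_k=\sqrt{\frac{k\log(8n^2)+\log(3/\delta)}{2N}}.$$

Call a sample $S$ *bad* if some $\mathbf f=\mathbf W\Phi$ has

$$R(\mathbf f)>R^2_S(\mathbf f)+t_k+\frac1N,\qquad k=\lfloor\|\mathbf W\|^2\rfloor.\tag{5}$$

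This forces $k\ge1$, as otherwise $R^2_S(\mathbf f)=1$. Since $8n^2=32N^4\le(1+N)^6$, any sample violating (4) is bad. Let $q$ be the probability that the training sample is bad.

Draw a pool $z_1,\dots,z_n$ independently from $P$. Then draw indices $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,n\}$, and set $S=(z_{i_1},\dots,z_{i_N})$. Apply Lemma 1 to the pool, and let $\mathcal E$ be the event that, for some $k\ge1$ and $\boldsymbol\mu\in C_k$,

$$\frac1n\left|\{i:\mu_i<1\}\right|-\frac1N\left|\{j:\mu_{i_j}<1\}\right|>t_k.\tag{6}$$

We bound $\Pr(\mathcal E)$ from both sides.

*From above.* Hoeffding's (1963) inequality states that the average of $N$ independent $[0,1]$-valued variables falls more than $t$ below its mean with probability at most $e^{-2Nt^2}$. Conditioning on the pool therefore gives

$$\Pr(\mathcal E)\le\sum_{k\ge1}(4n^2)^ke^{-2Nt_k^2}=\frac\delta3\sum_{k\ge1}2^{-k}=\frac\delta3.$$

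*From below.* The indices are distinct with probability at least $1-\binom N2/n\ge\frac34$. Given distinct indices, $S$ has distribution $P^N$, and the other $n-N$ points are independent of it. Suppose that $S$ is bad, and fix $\mathbf f$, depending only on $S$, which satisfies (5).

The number of errors of $\mathbf f$ on the other points has mean at least $nR(\mathbf f)-N$ and variance at most $n/4=N^2/2$. By Chebyshev's inequality, with probability at least $\frac12$ it is at least $nR(\mathbf f)-2N=n\left[R(\mathbf f)-\frac1N\right]$. When this happens, take the vector $\boldsymbol\mu\in C_k$ approximating $\mathbf f$. As

$$m_{\mathbf W}(z_i)\le0\ \Longrightarrow\ \mu_i<1\ \Longrightarrow\ m_{\mathbf W}(z_i)<2,$$

the left side of (6) is at least $R(\mathbf f)-\frac1N-R_S^2(\mathbf f)>t_k$, and $\mathcal E$ occurs.

Thus $\frac34\cdot q\cdot\frac12\le\Pr(\mathcal E)\le\frac\delta3$, whence $q<\delta$. Theorem 1 is now established.

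### 4.2 Bounding the Number of Descriptions using the Perceptron

**Proof of Lemma 1**

Write $\vartheta_i$ for the label of $z_i$, and fix a set $\Theta_0$ of $\min(M,2n)$ classes containing these labels. Let $\mathcal D$ consist of $\mathbf 0$ and the vectors $\pm\mathbf a_\theta(z_i)$ with $i\le n$ and $\theta\in\Theta_0\setminus\{\vartheta_i\}$. Then $|\mathcal D|\le4n^2$. Let $C_k$ consist of the vectors

$$\mu_i=\min_{\theta\in\Theta_0\setminus\{\vartheta_i\}}\langle\mathbf U,\mathbf a_\theta(z_i)\rangle,\qquad i=1,\dots,n,$$

where $\mathbf U$ is a sum of $k$ elements of $\mathcal D$, repetitions allowed.

Given $\mathbf W$, choose for each $z_i$ a rival class attaining the minimum in (1). Labels and rivals together number at most $|\Theta_0|$, so some permutation $\pi$ fixes the labels and moves the rivals into $\Theta_0$. Its orthogonal matrix satisfies $\langle\mathbf{QW},\mathbf a_{\pi\theta}(z_i)\rangle=\langle\mathbf W,\mathbf a_\theta(z_i)\rangle$. Replacing $\mathbf W$ by $\mathbf{QW}$ thus preserves the norm and the $n$ margins, and we may assume that every rival lies in $\Theta_0$.

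Start from $\mathbf U=\mathbf 0$. While some $\mathbf a\in\mathcal D$ has $\langle\mathbf W-\mathbf U,\mathbf a\rangle\ge1$, add it to $\mathbf U$. Since

$$\|\mathbf W-\mathbf U-\mathbf a\|^2\le\|\mathbf W-\mathbf U\|^2-2+1,$$

this stops within $k$ steps, and the sum can be padded with zeros to length $k$. At the end $|\langle\mathbf W,\mathbf a\rangle-\langle\mathbf U,\mathbf a\rangle|<1$ for all $\mathbf a\in\mathcal D$. Taking minima over $\theta\in\Theta_0\setminus\{\vartheta_i\}$ gives Lemma 1.

The main proof is complete. The lemma also contains Theorem 2 of HD, with $c=2$.

**Theorem 2 (Covering Number)** *For $\mathcal F=\{\mathbf W\Phi:\|\mathbf W\|\le B\}$ and every $\varepsilon>0$,*

$$\log\mathcal N(\varepsilon)\le\frac{16\Lambda^2\log(1+N)}{\varepsilon^2}B^2.$$

**Proof of Theorem 2**

Rescale so that $\Lambda=1$ and $\varepsilon=2$. Apply Lemma 1 with $n=2N$ and $k=\lfloor B^2\rfloor$, and truncate the vectors of $C_k$ to $[-2,2]$. Truncation does not increase distances, so $\mathcal N(2)\le(16N^2)^k\le(1+N)^{4B^2}$, as required.

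## 5. Other Function Classes

Arbitrary classes are considered in Subsection 5.1, and offsets in Subsection 5.2. Both use Hoeffding's lemma: a centred variable $X$ confined to an interval of length $d$ has $\mathbb Ee^{\lambda X}\le e^{\lambda^2d^2/8}$.

### 5.1 Arbitrary Classes

Equation (3) is false. Take $M=2$, $N=100$, $\varepsilon=1$ and $\delta=\frac12$. Let the input be uniform on $10^4$ points, all in the class with target $+1$, and let $\mathcal F$ consist of all $\pm1$-valued functions. Then $\mathcal N(1)\le2^{200}$. For every sample, the function which equals $+1$ exactly on the training inputs has $R^1_S=0$ and $R\ge0.99$. Yet (3) would give

$$R\le\sqrt{\tfrac{203}{200}\log2}+0.01<0.85.$$

It is enough to replace $\frac1{2N}$ by $\frac2N$. The radius $\varepsilon/2$ can be kept, and the terms $\log\frac1\varepsilon$ and $\frac1N$ dropped. The proof combines the double sample of Vapnik and Chervonenkis (1971) with a martingale estimate due to Serfling (1974), and groups the margins by their covering numbers.

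**Theorem 3** *For any class $\mathcal F$, with probability at least $1-\delta$, for all $\mathbf f\in\mathcal F$ and $\varepsilon>0$,*

$$R(\mathbf f)\le R_S^\varepsilon(\mathbf f)+\sqrt{\frac2N\log\frac{4\mathcal N(\varepsilon)}\delta}.$$

**Proof of Theorem 3**

Assume $N\ge3$, since otherwise the square root exceeds one. For $j\ge1$ let $I_j=\{\varepsilon:\mathcal N(\varepsilon)\le2^j\}$, ignoring any $j$ for which this is empty. Let $G_j$ be the supremum of $R(\mathbf f)-R^\varepsilon_S(\mathbf f)$ over $\mathbf f\in\mathcal F$ and $\varepsilon\in I_j$.

Draw $z_1,\dots,z_{2N}$ independently from $P$. Say that a family of index sets *serves* $\varepsilon$ if, for each $\mathbf f$, it has a member $A$ with

$$\{i:m_{\mathbf f}(z_i)\le0\}\subset A\subset\{i:m_{\mathbf f}(z_i)<\varepsilon\}.$$

The sets $\{i:\mu_i<\varepsilon/2\}$ obtained from a cover form such a family. There are finitely many families, and one which serves $\varepsilon$ serves all larger values. Hence a single family $\mathcal A_j$, of size at most $2^j$, serves all of $I_j$.

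Form $S$ by drawing $N$ of the indices without replacement, and let $X_A$ be the number drawn from $A$. Given $S$, the error frequency of $\mathbf f$ on the other half has mean $R(\mathbf f)$. For $\lambda>0$, Jensen's inequality therefore gives

$$\mathbb Ee^{\lambda G_j}\le\mathbb E\sum_{A\in\mathcal A_j}e^{\lambda(|A|-2X_A)/N}.$$

Given the $2N$ points, $X_A$ has mean $|A|/2$. After $i$ draws, of which $h$ lie in $A$, its conditional mean is $h+(N-i)\frac{|A|-h}{2N-i}$. The $i$th increment of this martingale thus lies, given the earlier draws, in an interval of length $N/(2N-i)$. The squared lengths sum to

$$\sum_{l=N}^{2N-1}\frac{N^2}{l^2}\le\sum_{l=N}^{2N-1}\frac{N(N+1)}{l(l+1)}=\frac{N+1}2\le\frac{2N}3.$$

Applying Hoeffding's lemma to each increment yields $\mathbb Ee^{\lambda G_j}\le2^je^{\lambda^2/(3N)}$. Markov's inequality with $\lambda=3Nt/2$ then gives $\Pr(G_j>t)\le2^je^{-3Nt^2/4}$.

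For $t^2=\frac2N\log(2^{j+1}/\delta)$ this is at most $2^{-(j+3)/2}\delta$, and these numbers sum to less than $\delta$. Any finite $\mathcal N(\varepsilon)$ satisfies $\mathcal N(\varepsilon)\le2^j\le2\mathcal N(\varepsilon)$ for some $j\ge1$, and Theorem 3 follows.

### 5.2 Unpenalised Offsets

**Theorem 4** *With probability at least $1-\delta$, for all $\varepsilon>0$ and all $\mathbf f=\mathbf W\Phi+\mathbf b$,*

$$R(\mathbf f)\le R_S^\varepsilon(\mathbf f)+\sqrt{\frac1{2N}\left[\frac{364\Lambda^2\log(1+N)}{\varepsilon^2}\|\mathbf W\|^2+\log\frac4\delta\right]}+\frac1N.$$

**Proof of Theorem 4**

Call $\mathbf f$ *constant* if one class has the strictly highest score at every input. The two kinds of classifier are treated in turn.

*Non-constant classifiers.* The score of $\theta$ stays within $\rho_\theta=\Lambda\|\mathbf y^T(\theta)\mathbf W\|$ of $\beta_\theta=\mathbf y^T(\theta)\mathbf b$. Let $\theta_1,\theta_2$ have the largest and second largest values of $\beta_\theta-\rho_\theta$. Shift all the $\beta_\theta$ equally so that $\beta_{\theta_2}=\rho_{\theta_2}$. The scores of $\theta_1$ and $\theta_2$ are now never negative, and $\beta_\theta\le\rho_\theta$ for $\theta\ne\theta_1$.

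Raise each $\beta_\theta<-\rho_\theta$ to $-\rho_\theta$. The altered scores remain non-positive, so every margin either is unchanged or remains non-positive. Both risks are therefore preserved. Now $|\beta_\theta|\le\rho_\theta$ for $\theta\ne\theta_1$. Since $\mathbf f$ is not constant, also $0\le\beta_{\theta_1}\le\rho_{\theta_1}+2\max_{\theta\ne\theta_1}\rho_\theta$. By Cauchy-Schwarz, $\sum\beta_\theta^2\le6\sum\rho_\theta^2$.

The map $\mathbf u\mapsto(\mathbf y^T(\theta)\mathbf u)_\theta$ is a multiple of an isometry onto the vectors with zero sum. After their mean is subtracted, the $\beta_\theta$ thus come from an offset $\mathbf b'$ with $\|\mathbf b'\|^2\le6\Lambda^2\|\mathbf W\|^2$. Hence $\mathbf f$ has the same risks as $\mathbf W'\Phi'$, where $\Phi'=(\Phi,\Lambda)$ and $\mathbf W'=(\mathbf W,\mathbf b'/\Lambda)$. Moreover

$$K:=2\Lambda^2\|\mathbf W'\|^2/\varepsilon^2\le14\Lambda^2\|\mathbf W\|^2/\varepsilon^2.$$

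Apply Theorem 1 to $\Phi'$ with failure probability $\delta/(2N+2)$. If $K<1$ then $R_S^\varepsilon(\mathbf f)=1$ and there is nothing to prove. Otherwise the bracket in (4) is at most $26K\log(1+N)+\log(4/\delta)$, which gives the claim.

*Constant classifiers.* Let $p_\theta$ be the probability of class $\theta$, and let $X_\theta$ be its count in $S$ minus $Np_\theta$. A classifier which always predicts $\theta$ has $R-R_S^\varepsilon\le X_\theta/N$. Put $s=\log(4/\delta)$, $t=\sqrt{s/(2N)}$ and $\lambda=4t$. It suffices that $X_\theta\le Nt+1$ for all $\theta$.

Let $L_\theta=\log\mathbb Ee^{\lambda X_\theta}\ge0$. Hoeffding's lemma gives $L_\theta\le s$. From $\log(1+u)\le u$ and a comparison of power series,

$$L_\theta\le Np_\theta(e^\lambda-1-\lambda)\le\tfrac14Np_\theta\lambda^2(1+e^\lambda)=2p_\theta(1+e^\lambda)s.$$

With $\phi(u)=e^u-1-u\ge0$, convexity of the exponential on $[0,s]$ now gives

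$$\mathbb E\phi(\lambda X_\theta)=e^{L_\theta}-1\le2p_\theta(1+e^\lambda)(e^s-1).$$

If $X_\theta>Nt+1$ then

$$\phi(\lambda X_\theta)\ge\phi(2s+\lambda)\ge e^\lambda\phi(2s)\ge e^{\lambda+s}(e^s-1),$$

where the last step uses $e^s\ge1+2s$ for $s\ge\log4$. Since $\lambda\ge1/N$, we have $e^{-\lambda}\le N/(N+1)$, and Markov's inequality gives

$$\sum_\theta\Pr(X_\theta>Nt+1)\le2(1+e^{-\lambda})e^{-s}\le\delta-\frac\delta{2N+2}.$$

The two failure probabilities total at most $\delta$, which establishes Theorem 4.

## 6. Conclusion

The bound of Hill and Doucet has been proved in full, with an explicit constant and without the term $\log\frac1\varepsilon$, from one counting lemma and one sampling argument. Its independence of $M$ comes from the symmetry of the class targets, and its coefficient $\frac1{2N}$ from the use of a large pool. That coefficient cannot be obtained from a general bound in terms of covers of $2N$ points, since (3) is false. Theorem 3 takes the place of that statement, although its coefficient $\frac2N$ is not claimed to be optimal.
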